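# Random Parity Decision Trees versus Noisy Parities

Claude

*Autonomous unpublished manuscript*

## Abstract

Hirahara and Nanashima (ECCC 2022) proposed learning a random parity decision tree of constant depth $d$ as a source of polynomial-stretch pseudorandom generators (PPRGs) in constant parallel time. They suggested two example distributions, uniform strings and uniform strings of constant Hamming weight, and left the hardness of both problems open.

Their hypothesis fails as stated, because random leaf labels are biased. We show that, under noisy-parity assumptions, the bias is essentially the only weakness.

- **Uniform examples.** Assume that learning parity with noise (LPN) is hard at noise rate $n^{-\delta}$. Then polynomial-time learners need $n^{\Omega(\delta d/\log d)}$ samples to improve on the bias by more than $2^{-d}$, whereas $O(n^d)$ samples suffice for learning. For depth two with opposite labels on sibling leaves, the bounds are $\Omega(n^{2\delta})$ and $O(n^2)$.
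- **Constant-weight examples.** Assume that sparse LPN of some odd arity is hard with $n^{1+\epsilon}$ equations and noise rate $n^{-\delta}$, where $\delta>1/2$. Then the same limit on prediction holds with $n^{1+\Omega(1)}$ samples, for all sufficiently large constant depths and weights.

Consequently, once sibling leaves receive opposite labels, the two candidates give PPRGs in $\oplus\text{-}\mathsf{NC}^0$ and $\mathsf{NC}^0$ under the respective assumptions.

# 1 Introduction

A cryptographic primitive built from a learning problem is only as credible as the hardness of that problem. Hirahara and Nanashima [HN22] related PPRGs in $\mathsf{NC}^0$ to average-case learning with a bounded number of samples. As a concrete hard problem, they proposed *learning random parity decision trees*, or $d$-LRPDT. The target is a complete tree of depth $d$, with an independent random parity at each internal node and an independent random bit at each leaf. The evidence for its hardness was the absence of an algorithm.

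**The cryptographic question.** The generators of [HN22] require $n^{1+\epsilon}$ labels of the tree to look random. The problem reduces *to* LPN on uniform examples [FGKP06], but a security proof needs the opposite direction. Such a reduction must turn noisy equations into labels with no errors. It must also stop working at about $n^d$ samples, where linear algebra learns the tree.

**The learning question.** With membership queries, parity decision trees are learnable in time $\mathsf{poly}(n,2^d)$ [GL89; KM93]. Without queries, random *ordinary* decision trees of logarithmic depth are learnable in polynomial time [JS05]. Hirahara and Nanashima asked whether the latter result extends to parities, and offered $d$-LRPDT as a test of whether queries are necessary.

We address both questions by reductions from noisy parities.

## 1.1 The Learning Model

Let $V=\{0,1\}^{<d}$ be the internal nodes of the complete binary tree and $\{0,1\}^d$ its leaves. A vector $y\in\mathbb F_2^V$ defines a walk from the root that moves from $v$ to $v\circ y_v$. Let $\mathrm{leaf}(y)$ be its endpoint. For a labeling $L\colon\{0,1\}^d\to\{0,1\}$ and a matrix $S\in\mathbb F_2^{V\times n}$, put
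$$g(y)=L(\mathrm{leaf}(y)),\qquad T_{S,L}(x)=g(Sx).$$
In $d$-LRPDT, both $S$ and $L$ are uniform. The learner sees labeled examples and predicts the label of a fresh one. Its *advantage* is its success probability minus $1/2$.

We prove hardness for each fixed $L$, even if the learner knows $L$. Let $p_L$ be the fraction of leaves labeled 1. We compare two distributions on $m$ samples with independent examples $x_i$:

- the **real** samples $(x_i,T_{S,L}(x_i))$, for a uniform $S$;
- the **ideal** samples $(x_i,b_i)$, for independent $b_i\leftarrow\mathrm{Ber}(p_L)$.

The *height* of a node is $d$ minus its depth. For $1\le\ell\le d$, call $L$ **$\ell$-mixed** if both labels occur below every node of height at least $\ell$. Thus 1-mixed means that sibling leaves have opposite labels, which implies $p_L=1/2$. Let $\kappa(L)$ be the least depth of a node, possibly a leaf, on whose subtree $L$ is constant. A nonconstant $L$ is $(d-\kappa(L)+1)$-mixed.

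Throughout, logarithms have base two and $q=\lceil\log d\rceil$. The assumptions are defined in Section 3.

## 1.2 Our Results

The hypotheses in [HN22, Section 6] bound the advantage by an inverse polynomial. For constant $d$, they cannot hold.

**Proposition 1.** *On every example distribution, $d$-LRPDT can be solved with advantage at least $2^{-d-1}$ from one sample.*

The attack uses the bias of $L$. Let
$$\mathrm{bias}_d=\mathbb E_L\,|p_L-1/2|=\Theta(2^{-d/2}).$$
For constant $d$ and uniform examples, predicting the majority of $\omega(1)$ observed labels achieves advantage $\mathrm{bias}_d-o(1)$. Our theorems limit any further improvement.

**Uniform examples.** The first theorem locates the sample exponent of every labeling within a factor $O(\delta^{-1}\log d)$.

**Theorem 1.** *Fix $d\ge2$, a nonconstant labeling $L$, and $\delta\in(0,1)$. The following hold on uniform examples.*

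1. *If LPN is hard at noise rate $n^{-\delta}$, then $o(n^{\delta\lceil\kappa(L)/q\rceil})$ real and ideal samples are computationally indistinguishable.*
2. *Unconditionally, $O(n^{\kappa(L)})$ real and ideal samples can be distinguished in polynomial time.*

For a 1-mixed tree of depth two, the exponent is therefore exactly 2 if LPN is hard for every $\delta<1$.

**Theorem 2.** *Let $L$ be $(q+1)$-mixed. On uniform examples, any polynomial number of real and ideal samples are computationally indistinguishable in each of these cases:*

1. *$\omega(1)\le d\le\frac12\log n$, and LPN is hard at noise rate $n^{-\delta}$ for some $\delta>0$;*
2. *$d=\lfloor\frac12\log n\rfloor$, and LPN is hard at some noise rate $(\log n)^{-\omega(1)}$.*

**Constant-weight examples.** The next theorem concerns the distribution proposed in [HN22, Corollary 2].

**Theorem 3.** *Let $k\ge3$ be odd, $\epsilon>0$, and $\delta\in(1/2,1)$, and assume $(k,\epsilon,\delta)$-sparse LPN. Fix $0<\epsilon'<\min\{\epsilon,2\delta-1\}$. There are constants $C=C(k)$ and $\alpha>0$ with the following property.*

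*Fix $d\ge C\ell$, an $\ell$-mixed labeling, and any sufficiently large constant $c\ge c_0(k,d)$. On uniform examples of Hamming weight $c$, polynomial-size circuits distinguish $n^{1+\epsilon'}$ real and ideal samples with advantage $O(n^{-\alpha})$.*

Negligible advantage is impossible here, since two examples coincide with inverse-polynomial probability.

**Consequences.** Almost every labeling is $(q+1)$-mixed, so the theorems apply to the original problem.

**Corollary 1.** *For all large $n$, a polynomial-time learner has advantage at most $\mathrm{bias}_d+2^{-d}$ in $d$-LRPDT in each of these cases:*

1. *in the setting of Theorem 1(1), with $o(n^{\delta(\lceil d/q\rceil-1)})$ samples;*
2. *in either setting of Theorem 2, with polynomially many samples;*
3. *in the setting of Theorem 3, with $d\ge C(q+1)$ and $n^{1+\epsilon'}$ samples.*

Under these LPN assumptions, membership queries are thus necessary even for random trees, and the result of [JS05] does not extend to parities.

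**Corollary 2.** *Use a 1-mixed labeling and sufficiently large constant parameters. Under the assumption of Theorem 1(1), random parity decision trees on uniform examples yield a PPRG in $\oplus\text{-}\mathsf{NC}^0$. Under the assumption of Theorem 3, those on constant-weight examples yield a collection of PPRGs in $\mathsf{NC}^0$.*

We leave open the factor $\log d$ in Theorem 1 and the range $\delta\le1/2$ in Theorem 3. Our $c_0$ is doubly exponential in $d$, so Theorem 3 does not address practical parameters.

## 1.3 Related Work

We know of no earlier reduction from a standard assumption to $d$-LRPDT.

The closest work concerns LPN with dependent noise. Arora and Ge [AG11] attacked structured noise by linearization, and Theorem 1(2) applies their method. Bartusek, Lepoint, Ma, and Zhandry [BLMZ19] proved hardness for a particular noise distribution on pairs, with a bounded number of samples. Golowich, Moitra, and Rohatgi [GMR24] proved hardness for batches of weakly dependent noise, and Li, Mao, and Zhou [LMZ25] enlarged that class.

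We borrow two ideas from [GMR24]. One is to apply random affine maps to the unknown noise, which builds on [ACPS09]. The other is to correct the resulting distribution by a perturbation argument. Their distributions have full support, whereas ours must vanish outside a level set of the tree.

Ding, Jain, and Komargodski [DJK25] designed weak pseudorandom functions in $\mathsf{NC}^1$ from LPN. In our setting, the function and its distribution are prescribed. Sparse noisy parities give local generators with linear stretch [AIK08], and with polynomial stretch when the seed is structured [RVV24; ABCM25]. The seeds in Corollary 2 are uniform.

# 2 Techniques

## 2.1 Proof Techniques for Theorems 1 and 2

Use one LPN equation for each node, and let $e\in\mathbb F_2^V$ be the noise. For any invertible affine map $\Phi$, we can produce an example whose query answers are $\Phi(e)$. We want a random $\Phi$ for which $\Phi(e)$ is uniform and yet $g(\Phi(e))$ is known in advance.

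We choose a leaf and aim the walk at it. If noise diverts the walk into another subtree, we aim it at a second leaf with the same label, and so on. The only danger is a diversion near the bottom, where the label may be unavailable. We therefore encode the noise along each path so that $w$ errors cause a diversion within the first $qw$ steps. Reaching the bottom through diversions then costs about $d/q$ errors.

## 2.2 Proof Techniques for Theorem 3

Adding sparse equations destroys the constant-weight distribution. We instead glue equations together at single indices and hide how they were glued.

Give each coordinate $j\in[n]$ a *color* $\lambda_j\in\mathbb F_2^V$, and let column $j$ of $S$ be a known vector plus $s_j\lambda_j$, where $s$ is the secret. If an example contains a rich supply of colors, we can glue equations so that no single error changes its label.

However, a random example has only one color with constant probability, and the reduction cannot omit such examples. We first use sparse LPN to replace the example distribution by an indistinguishable one in which every example contains all colors. This guarantees only that color frequencies follow a Santha–Vazirani source [SV86], so they may be very unequal. The main combinatorial step is a choice of colors that works for every such source.

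### Organization of the Paper

Section 3 gives the assumptions and two tools. Section 4 proves Theorems 1 and 2, and Section 5 proves Theorem 3. Section 6 proves Proposition 1 and the corollaries.

# 3 Preliminaries

Adversaries are polynomial-size circuits. Reductions may therefore contain polynomial-size tables of probabilities, and we ignore negligible errors in sampling from them.

A PPRG maps a uniform $n$-bit seed to $n^{1+\Omega(1)}$ bits that are computationally indistinguishable from uniform. In a *collection*, the generator also has a public, efficiently sampled description. The class $\oplus\text{-}\mathsf{NC}^0$ consists of maps of constant degree over $\mathbb F_2$.

**Definition 1 (LPN).** LPN is *hard at noise rate $\eta(\cdot)$* if, for every polynomial $M$, adversaries recover $s$ from $(A,As+e)$ with negligible probability. Here $A\in\mathbb F_2^{M(N)\times N}$ and $s\in\mathbb F_2^N$ are uniform, and $e$ has independent $\mathrm{Ber}(\eta(N))$ entries.

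**Definition 2 (sparse LPN; cf. [Ale03; BSV19]).** Let $s\in\mathbb F_2^n$ be uniform. An equation consists of a uniform $J\in[n]^k$ and the label $s_{J_1}+\dots+s_{J_k}+e$, where $e\leftarrow\mathrm{Ber}(n^{-\delta})$. The *$(k,\epsilon,\delta)$-sparse LPN assumption* says that every adversary distinguishes $n^{1+\epsilon}$ independent equations from equations with uniform labels with advantage at most $1/2$, for all large $n$.

For $\delta\in(1/2,1)$, the polynomial-time attacks surveyed in [Ban26] require $\epsilon\ge(k-2)(1-\delta)$. The choice $k=3$, $\delta=0.51$, $\epsilon=0.01$ suffices for us and lies well outside that range.

**Lemma 1.** *Let $K$ be a square real matrix such that every column of $\mathrm{Id}-K$ has $\ell_1$-norm at most $1/4$. There is a vector $\psi$ with entries in $[1/2,3/2]$ such that $\sum_a\psi(a)K(a,a')=1$ for every $a'$.*

*Proof.* Take $\psi=\sum_{i\ge0}\mathbf 1(\mathrm{Id}-K)^i$. The $i$-th term has $\ell_\infty$-norm at most $4^{-i}$. □

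The next lemma is the search-to-decision argument of [AIK09], applied to conditioned noise.

**Lemma 2.** *Assume that LPN is hard. Let $\omega$ be efficiently samplable and independent of the instance. Let $\mathcal G$ be an event of probability at least $1/2$ determined by $(\omega,e)$. Conditioned on $\mathcal G$, the triple $(\omega,A,As+e)$ is computationally indistinguishable from $(\omega,A,u)$, where $u$ is uniform and independent.*

*Proof.* Condition on $\mathcal G$ and write $b=As+e$. Given $r\in\mathbb F_2^N$, choose a uniform $v$ and put $A'=A+vr^{\mathsf T}$. Then
$$b=A's+e+\langle r,s\rangle v.$$
For fixed $(\omega,e,s,r)$, the pair $(A',v)$ is uniform. So $(\omega,A',b)$ is a conditioned instance with secret $s$ if $\langle r,s\rangle=0$, and has uniform labels otherwise.

A distinguisher thus predicts $\langle r,s\rangle$ for uniform $r$ with non-negligible advantage. The Goldreich–Levin theorem [GL89] turns this predictor into an algorithm that recovers $s$ with non-negligible probability. Removing the conditioning loses at most a factor of two. □

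# 4 Random Trees vs. LPN on Uniform Examples

Both lower bounds follow from one statement.

**Theorem 4.** *Let $2\le d\le\frac12\log n$, let $L$ be $\ell$-mixed, and let $m\le\mathsf{poly}(n)$. Put*
$$N=\lfloor n/|V|\rfloor-1,\qquad \eta=\eta(N),\qquad \tau=\lceil(d-\ell+1)/q\rceil.$$
*Suppose that $2^{\ell+4}d\eta\le1$ and $m(d^2\eta)^\tau\le1/2$ for all large $n$. If LPN is hard at noise rate $\eta(\cdot)$, then $m$ real and ideal samples on uniform examples are computationally indistinguishable.*

## 4.1 Steering the Walk

We use the parity checks of BCH codes in nested order.

**Lemma 3.** *For each $1\le h\le d$, there is an invertible $C_h\in\mathbb F_2^{h\times h}$ such that, for every $e\ne0$, the first nonzero entry of $C_he$ has position at most $q\cdot wt(e)$.*

*Proof.* Choose distinct $\zeta_1,\dots,\zeta_h\in\mathbb F_{2^q}$. For $i=0,\dots,h-1$, list the $q$ binary coordinates of $\sum_je_j\zeta_j^i$, with $0^0=1$. By the Vandermonde determinant, one of the first $q\cdot wt(e)$ listed forms is nonzero at $e$. In particular, the list has rank $h$.

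Delete every form spanned by its predecessors, and let the remaining forms be the rows of $C_h$. The first form that is nonzero at $e$ survives, and its position does not increase. □

**Lemma 4.** *Under the conditions of Theorem 4, there is an efficiently samplable pair $(\Phi,\beta)$, where $\Phi$ is an invertible affine map of $\mathbb F_2^V$ and $\beta$ is a bit, with the following property. For an independent $e\leftarrow\mathrm{Ber}(\eta)^V$, the event $g(\Phi(e))=\beta$ has probability at least $1-(d^2\eta)^\tau$. Conditioned on this event, $\Phi(e)$ is uniform.*

*Proof.* **Construction.** Fix a leaf $a$, whose distribution we choose later, and put $\beta=L(a)$. For a node $u$ of height $h\ge1$, let $\mathcal A_u$ be the set of leaves below $u$ with label $\beta$ if $h\ge\ell$, and the set of all leaves below $u$ otherwise. Since $L$ is $\ell$-mixed, $|\mathcal A_u|\ge2^{h-\ell}$.

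Call the internal nodes on the path from the root to $a$ a *segment*, with *goal* $a$. For each internal node $u$ hanging off this segment, choose an independent uniform goal in $\mathcal A_u$ and form the segment from $u$ to that goal. Continue recursively. The segments partition $V$.

Let $t_v$ be the direction from $v$ toward the goal of its segment. Let $Ce$ be the result of applying $C_h$ to each segment of length $h$, ordered from top to bottom. Put $y=t+Ce$. On entering a segment, the walk of $y$ reaches the goal if the segment has no noise. Otherwise, it leaves at the first nonzero entry of $Ce$ on that segment.

**Probability of a wrong label.** If $g(y)\ne\beta$, then successive departures from segments have taken the walk to a node of height less than $\ell$. The departure positions therefore sum to at least $d-\ell+1$. By Lemma 3, the visited segments contain at least $\tau$ errors.

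Reveal the noise of each segment when the walk enters it. This reads at most $d^2$ fresh Bernoulli bits. Hence, for every $a$,
$$\Pr[g(y)\ne\beta]\le\binom{d^2}{\tau}\eta^\tau\le(d^2\eta)^\tau.$$

**Making the leaf uniform.** Fix $\beta$. Let $K_u(a,a')$ be the probability that the process started at $u$, with goal $a\in\mathcal A_u$, ends at $a'$. Let $\nu_u(a')$ be its average over $a\in\mathcal A_u$. We show by induction on the height $h$ of $u$ that
$$\sum_{a\ne a'}K_u(a,a')\le2^{\ell+1}d\eta,\qquad \nu_u(a')\le2^{\ell+1-h}.\tag{1}$$
At a leaf $u$, we set $\nu_u(u)=1$, so the second bound holds.

For $h\ge1$, let $\pi_j$ be the probability of leaving the first segment at position $j$. It does not depend on the goal, and $\sum_j\pi_j\le d\eta$. At most $2^{h-j}$ goals split from $a'$ at position $j$. For such a goal, the walk must leave exactly there and then reach $a'$ from height $h-j$. The sum in (1) is therefore at most
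$$\sum_j\pi_j\,2^{h-j}\,2^{\ell+1-(h-j)}\le2^{\ell+1}d\eta\le1.$$
It follows that $\nu_u(a')\le2/|\mathcal A_u|\le2^{\ell+1-h}$, completing the induction.

Now let $K(a,a')$ be the probability, for initial goal $a$, that $\mathrm{leaf}(y)=a'$ and $L(a')=L(a)$. We have $K(a,a)\ge1-d\eta$. By (1), every column of $\mathrm{Id}-K$ has $\ell_1$-norm at most $2^{\ell+2}d\eta\le1/4$. Choose $a$ with probability proportional to the vector $\psi$ of Lemma 1. Conditioned on $g(y)=\beta$, the leaf of $y$ is then uniform.

**Making the other coordinates uniform.** For each proper ancestor $u$ of $v\in V$, choose an independent uniform bit $r_{u,v}$. Let $\mathrm{dir}(u,v)$ be the direction from $u$ toward $v$, and define
$$R(y)_v=y_v+\sum_{u\text{ a proper ancestor of }v}r_{u,v}\bigl(y_u+\mathrm{dir}(u,v)\bigr).$$
This affine map is triangular with unit diagonal, so it is invertible.

Fix $y$. If $v$ is on its walk, every summand vanishes. Otherwise, some $r_{u,v}$ has coefficient 1. Thus $R(y)$ is uniform among the vectors reaching $\mathrm{leaf}(y)$. These sets have the same size for all leaves, so $\Phi(e)=R(t+Ce)$ has the required properties. □

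## 4.2 The Reduction

*Proof of Theorem 4.* For each output sample, take $|V|$ fresh LPN equations and a fresh pair $(\Phi,\beta)$. Write the equations, including their labels, as the rows of $X\in\mathbb F_2^{V\times(N+1)}$. With $\tilde s=(s,1)$, the matrix $X$ is uniform subject to $X\tilde s=e$.

Write $\Phi(e)=Be+t'$, and output
$$X'=BX+t'\,(0,\dots,0,1)$$
with label $\beta$. Given $s,e,\Phi,\beta$, the matrix $X'$ is uniform subject to $X'\tilde s=\Phi(e)$.

Let $\omega$ consist of the $m$ pairs $(\Phi,\beta)$. Let $\mathcal G$ be the event that $g(\Phi(e))=\beta$ for all $m$ samples. By Lemma 4, $\Pr[\mathcal G]\ge1/2$. Conditioned on $\mathcal G$, the matrices $X'$ are uniform, mutually independent, and independent of $s$. Their labels are $g(X'\tilde s)$.

Now replace the LPN labels by uniform bits, keeping the conditioning. Each $X'$ becomes uniform and independent of $\beta$, and the bits $\beta$ are independent with distribution $\mathrm{Ber}(p_L)$. Lemma 2 shows that these two experiments are indistinguishable.

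Finally, view $X'$ as a string and pad it to length $n$ with uniform bits. The map $X'\mapsto X'\tilde s$ is given by a matrix $S_0$ of rank $|V|$, since its rows are nonzero and have disjoint supports. Apply one uniform $G\in\mathrm{GL}_n(\mathbb F_2)$ to all examples. The examples remain uniform and are independent of $G$. The query matrix becomes $S_0G^{-1}$, which is uniform among matrices of rank $|V|$. This is within statistical distance $2^{|V|-n}$ of a uniform matrix. Since $N=\Omega(\sqrt n)$, the reduction has polynomial size in $N$. □

*Proof of Theorem 1.* For item 1, apply Theorem 4 with $\ell=d-\kappa(L)+1$. Here $d$ is constant and $\eta=\Theta(n^{-\delta})$.

For item 2, let $\kappa=\kappa(L)$, and take a node at depth $\kappa$ whose leaves all have label $1-\beta$. Test by linear algebra whether a nonzero multilinear polynomial of degree at most $\kappa$ vanishes on all examples labeled $\beta$.

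For real samples with $S$ of full rank, the indicator of reaching this node is such a polynomial. For an ideal sample, any fixed nonzero polynomial of degree at most $\kappa$ is nonzero, with the label equal to $\beta$, with probability at least $2^{-\kappa-d}$. There are at most $2^{(n+1)^\kappa}$ such polynomials. By a union bound, $O(n^\kappa)$ samples exclude all of them with probability $1-o(1)$. □

The tree itself has degree at most $d$. Fitting a polynomial of that degree therefore learns it to any constant accuracy from $O(n^d)$ samples.

*Proof of Theorem 2.* Take $\ell=q+1$, so that $2^\ell\le4d$ and $\tau=\lceil d/q\rceil-1$. In case 1, $d^2\eta=n^{-\Omega(1)}$ and $\tau\to\infty$. In case 2, $d^2\eta=d^{-\omega(1)}$, so $(d^2\eta)^\tau=2^{-\omega(d)}$. In both cases, the conditions of Theorem 4 hold for every polynomial $m$. □

# 5 Random Trees vs. Sparse LPN on Constant-Weight Examples

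Fix the parameters of Theorem 3 and put
$$m=n^{1+\epsilon'},\qquad\eta=n^{-\delta},\qquad\alpha=\min\{(\epsilon-\epsilon')/3,\ 2\delta-1-\epsilon'\}.$$
Write $\approx$ for indistinguishability with advantage $O(n^{-\alpha})$. Implied constants may depend on $k,d,c$. We represent an example by an injective tuple $I\in[n]^c$ listing its support, and call the elements of $[c]$ *positions*.

**Lemma 5.** *For all large $n$, an adversary given $O(m)$ sparse LPN equations has distinguishing advantage at most $n^{-(\epsilon-\epsilon')/3}$.*

*Proof.* Split $n^{1+\epsilon}$ equations into $\Omega(n^{\epsilon-\epsilon'})$ batches of the required size. For each batch, choose a uniform $s'$ and add $\sum_i s'_{J_i}$ to each label. The batches become independent instances with independent secrets, while uniform labels remain uniform.

If the claimed bound failed infinitely often, thresholding the number of accepted batches would give advantage $1-o(1)$ at those lengths, by Chebyshev's inequality. □

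## 5.1 Simulating Weighted Examples

Let $\Gamma$ be a constant-size set of *types*. A *weight* is a function $W\colon\Gamma^c\times\{0,1\}\to\mathbb R_{\ge0}$, possibly depending on $n$, with $\max W=\Theta(1)$. Define $\mathcal S(W)$ as follows. Choose a hidden uniform map $\chi\colon[n]\to\Gamma$. Then output $m$ independent pairs $(I,\beta)$, with $I$ injective and probability proportional to $W(\chi(I),\beta)$.

Except with probability $e^{-\Omega(n)}$, every type occurs $\Omega(n)$ times. Every pattern in $\Gamma^c$ then occurs on a constant fraction of tuples. Since $m\eta^2\le n^{-\alpha}$, it follows that
$$\|W-W'\|_\infty=O(\eta^2)\quad\Longrightarrow\quad\mathcal S(W)\approx\mathcal S(W').\tag{2}$$

A *forest* $F$ is a sequence of $k$-subsets of $[c]$, called edges, each meeting the union of its predecessors in at most one position. Let $H_F$ be its incidence matrix over $\mathbb F_2$, with one row per edge. Each edge contains a new position, so $H_F$ has full row rank.

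**Lemma 6.** *Suppose that a weight with type set $\Gamma\times\mathbb F_2$ has the form*
$$W(\gamma,z,\beta)=\sum_F\ \mathbb E_{e\leftarrow\mathrm{Ber}(\eta)^F}\bigl[P_F(\gamma,H_Fz+e,\beta)\bigr],\qquad 0\le P_F\le O(1).$$
*Let $\overline W(\gamma,\beta)$ be its average over $z\in\mathbb F_2^c$. Then $\mathcal S(W)\approx\mathcal S(\overline W)$.*

*Proof.* Choose $\chi\colon[n]\to\Gamma$. The LPN secret $s$ will be the second component of the types. Sort the equations into $n$ buckets by their first index, and suppose for now that no bucket runs out.

In one trial, choose a uniform forest $F$ and a uniform bit $\beta$. Process the edges in order. If an edge has no position with an assigned index, assign a uniform index to one of its positions. Now exactly one position has an index, say $j$. Take a fresh equation from bucket $j$, assign its other $k-1$ indices to the other positions, and record its label. At the end, assign uniform indices to all uncovered positions.

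This produces a uniform $I\in[n]^c$ and labels $b=H_Fs_I+e$, with independent noise. Reject if $I$ is not injective. Otherwise, accept $(I,\beta)$ with probability $P_F(\chi(I),b,\beta)/Q$, where $Q$ is a constant upper bound on all $P_F$.

An accepted pair has probability proportional to $W(\chi(I),s_I,\beta)$. If the equation labels are uniform, then $b$ is uniform and independent of $I$. Since $H_F$ has full row rank, the probability is then proportional to $\overline W(\chi(I),\beta)$.

When all types occur $\Omega(n)$ times, a trial accepts with probability $\Omega(1)$. Thus $O(m)$ trials suffice except with negligible probability. Each trial makes at most $c$ requests, each addressed to a uniformly distributed bucket, and the trials are independent given $\chi$ and $s$. As $m/n=n^{\epsilon'}$, Chernoff bounds show that $O(m)$ equations meet all requests except with negligible probability. Lemma 5 completes the proof. □

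Labels of equations with repeated indices never affect the output. The proof therefore also works if Definition 2 requires distinct indices.

## 5.2 Planting Hidden Names

Put $\theta=1/(3k)$. A tuple $u=(u_1,\dots,u_c)$ of $j$-bit *names* is **spread** if, for every string $x$ of length less than $j$ and every bit $b$,
$$|\{i:u_i\text{ begins with }xb\}|\ge\theta\,|\{i:u_i\text{ begins with }x\}|.$$
For the name at a uniform position, any $h$ consecutive bits then take any given value with probability in $[\theta^h,(1-\theta)^h]$, conditioned on all earlier bits.

**Lemma 7.** *Fix $\Lambda$ and $c\ge12k\theta^{-\Lambda}$. There is a function $w\ge0$, supported on spread tuples of $\Lambda$-bit names and with $\max w=\Theta(1)$, such that $\mathcal S(\phi)\approx\mathcal S(w\phi)$ for every weight $\phi$. In $w\phi$, names form an additional component of the types.*

*Proof.* We construct $w_j$ for $j$-bit names, starting with $w_0=1$.

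Let $u$ be a spread tuple of $j$-bit names, with $j<\Lambda$. Each name occurs at some number $M\ge12k$ of positions. Among those positions, choose $2\lfloor M/(2k)\rfloor$ disjoint edges. Give half of them target parity 0 and half target parity 1. Doing this for every name defines a forest $F_u$ and a target vector $b_u$. Set
$$w'(u,z)=w_j(u)\,2^{|F_u|}\Pr_e[H_{F_u}z+e=b_u],$$
and set $w'=0$ when $u$ is not spread. The average of $w'$ over $z$ is $w_j$. Lemma 6 gives $\mathcal S(w_j\phi)\approx\mathcal S(w'\phi)$.

An edge of parity 1 contains a 1. Since $k$ is odd, an edge of parity 0 contains a 0. If $z$ violates at most one target, then both bits occur at least
$$\lfloor M/(2k)\rfloor-1\ge M/(3k)$$
times in each name class of size $M$. Appending $z_i$ to $u_i$ then gives a spread tuple. For all other $z$, we have $w'(u,z)=O(\eta^2)$.

Let $w_{j+1}$ be $w'$ restricted to spread tuples. Its maximum is $\Theta(1)$, as seen by taking $z$ to meet all targets. Apply (2), and finish with $w=w_\Lambda$. □

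## 5.3 Decompositions That Tolerate One Error

A *decomposition* of vectors $\lambda_1,\dots,\lambda_c\in\mathbb F_2^V$ is a forest $F$ together with vectors $(v_f)_{f\in F}$ such that $\lambda_i=\sum_{f\ni i}v_f$ for every $i$. This implies
$$\sum_i z_i\lambda_i=\sum_{f\in F}(H_Fz)_f\,v_f\qquad\text{for every }z\in\mathbb F_2^c.\tag{3}$$
A vector $v$ is *safe at $y$* if $g(y+v)=g(y)$. A decomposition is safe at $y$ if all its vectors $v_f$ are.

**Lemma 8.** *There is a constant $C=C(k)$ such that the following holds whenever $d\ge C\ell$ and $L$ is $\ell$-mixed. There are $\Lambda$ and a coloring $\lambda\colon\{0,1\}^\Lambda\to\mathbb F_2^V$ such that:*

1. *$g$ has mean $p_L$ on every coset of the span $U$ of the colors;*
2. *for every $c\ge24k^4\theta^{-\Lambda}$, every spread tuple $u$, and every $y$, the vectors $\lambda(u_1),\dots,\lambda(u_c)$ have a decomposition that is safe at $y$.*

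*Proof.* **Parameters.** Put $B=24k^4$ and $r=d-\ell$. Choose integers $h_1$ and then $h_2$, depending only on $k$, so that
$$(1-\theta)^{h_1}\le\frac1{16B},\qquad(1-\theta)^{h_2}\le\frac{\theta^{h_1+1}}B.\tag{4}$$
Put $\pi=\theta^{h_2+\ell}$. For sufficiently large $C(k)$, the condition $d\ge C\ell$ gives
$$(1-\theta)^r\le\frac{\pi}{16B}.\tag{5}$$

**Colors.** A name consists, in order, of an $h_1$-bit flag, a vector $\Delta\in\mathbb F_2^r$, and a pair $(x_a,t_a)\in\{0,1\}^{h_2}\times\mathbb F_2^\ell$ for each node $a$ at depth $r$.

- If the flag is zero, it is an *address name*. Its color is 1 exactly on the nodes at depths $j-1$ with $\Delta_j=1$.
- Otherwise, it is a *data name*. Put $\mathrm{val}(a)=t_a$ if $x_a=0$, and $\mathrm{val}(a)=0$ otherwise. In the subtree of $a$, its color is 1 exactly on the nodes at depths $r+j-1$ with $\mathrm{val}(a)_j=1$. It is zero at depths less than $r$.

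The span $U$ contains the indicator of each of the $d$ levels. Adding the $2^d$ combinations of these indicators to any $y$ sends the walk to each leaf exactly once. This proves item 1.

Fix $y$. Let $a(\Delta)$ be the node at depth $r$ reached after adding the address color of $\Delta$. The map $\Delta\mapsto a(\Delta)$ is a bijection. Write $a^*=a(0)$.

Since $L$ is $\ell$-mixed, each $a$ has a vector $\mathrm{fix}(a)\in\mathbb F_2^\ell$ such that flipping the corresponding levels sends the walk from $a$ to a leaf labeled $g(y)$. Besides zero, the following vectors are therefore safe:

- (i) a data color with $\mathrm{val}(a^*)=0$;
- (ii) the address color of $\Delta$, plus data colors whose values at $a(\Delta)$ sum to $\mathrm{fix}(a(\Delta))$.

Call a data name *free* if $\mathrm{val}(a^*)=0$, and *critical* otherwise.

**Blocks.** Put $b_0=3k^2$, $b_1=2kb_0$, and $b_2=2kb_1=B/2$. Each name occurs at least $\theta^\Lambda c\ge B$ times. Partition its positions into blocks with sizes in $[b_0,2b_0)$ if it is critical, in $[b_1,2b_1)$ if it is an address name, and in $[b_2,2b_2)$ if it is free.

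We next give some blocks *hosts*, so that each block hosts at most one other block.

There are at most $(1-\theta)^{h_2}c$ critical blocks. There are at least $\theta^{h_1+1}c/B$ address blocks with $\Delta\ne0$. By (4), we can give each critical block a distinct host among the latter.

Now issue the following requests for free hosts.

- Each address block with $\Delta\ne0$ requests a free block whose value at $a(\Delta)$ is $\mathrm{fix}(a(\Delta))$.
- Each critical block, whose address host has vector $\Delta$, requests a free block whose value at $a(\Delta)$ equals its own.

We verify Hall's condition. Every request concerns a node other than $a^*$, and each address block accounts for at most two requests. A set of requests concerning exactly $j$ nodes thus has size at most
$$2c\min\{(1-\theta)^{h_1},\,j(1-\theta)^r\}\le\frac c{8B}\min\{1,j\pi\},\tag{6}$$
by (4) and (5).

Select one requested value at each of these $j$ nodes, and read the name at a uniform position. Its flag is nonzero with probability at least $1/2$. Given any earlier bits, $x_{a^*}\ne0$ with probability at least $1/2$. At each of the $j$ nodes, given any earlier bits, the probability that $x_a=0$ and $t_a$ is the selected value is at least $\pi$.

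Consider the modified process in which the flag and $x_{a^*}$ are each drawn conditioned on being nonzero, given the earlier bits. It produces only free names, increases the probability of any name by a factor of at most four, and preserves the bounds at the $j$ nodes. Hence the fraction of positions that are free and can serve some request is at least
$$\tfrac14\bigl(1-(1-\pi)^j\bigr)\ge\tfrac18\min\{1,j\pi\}.$$
Blocks have size at most $B$, so the number of eligible blocks is at least the right side of (6). Hall's theorem assigns distinct free hosts to all requests.

**Vectors.** For a block $X$ with color $\lambda_X$, define
$$v_X=\lambda_X+\sum_{Y\text{ a host of }X}v_Y.$$
A free block gets a vector of form (i). An address block gets zero or a vector of form (ii). A critical block also gets form (ii), since its free host cancels its value at $a(\Delta)$. Thus every $v_X$ is safe.

**Edges.** Process the critical blocks, then the address blocks, and then the free blocks. Suppose that the current block $Y$ hosts $X$. For each $i\in X$, create an edge consisting of $i$ and $k-1$ unused positions of $Y$. Whether or not $Y$ is a host, at least $3k^2$ of its positions remain, by the choice of block sizes.

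Since $k$ is odd, $k$ and $3k-2$ are coprime. Every integer at least $(k-1)(3k-3)$ is a nonnegative combination of them, so we can split the remaining positions into groups of these two sizes. Cover a group of size $k$ by one edge. Cover a group of size $3k-2$ by three edges sharing one position.

Give every edge created for $Y$ the vector $v_Y$. Each edge has at most one previously used position, so the edges form a forest. Every position of $Y$, and of the block it hosts, lies in an odd number of the edges created for $Y$. Consequently, for $i\in X$,
$$\sum_{f\ni i}v_f=v_X+\sum_{Y\text{ a host of }X}v_Y=\lambda_X.$$
This proves item 2. □

## 5.4 Proof of Theorem 3

Take $\Lambda,\lambda,U$ from Lemma 8, let $c\ge24k^4\theta^{-\Lambda}$, and take $w$ from Lemma 7. Use the columns of $S$ as types. The real and ideal samples are $\mathcal S(\phi_1)$ and $\mathcal S(\phi_0)$, where
$$\phi_1(\sigma,\beta)=\mathbf 1\Bigl[g\bigl(\textstyle\sum_i\sigma_i\bigr)=\beta\Bigr],\qquad\phi_0(\sigma,\beta)=\Pr[\mathrm{Ber}(p_L)=\beta].$$
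By Lemma 7, it suffices to prove $\mathcal S(w\phi_1)\approx\mathcal S(w\phi_0)$.

Give each coordinate a uniform name $u$, a uniform vector $\rho\in\mathbb F_2^V$, and a uniform bit $z$. Its column $\rho+z\lambda(u)$ is then uniform and independent of its name. Hence $\mathcal S(w\phi_1)=\mathcal S(W)$, where
$$W(u,\rho,z,\beta)=w(u)\,\mathbf 1[g(y')=\beta],\qquad y'=\sum_i\rho_i+\sum_iz_i\lambda(u_i).$$

Fix a spread $u$ and a tuple $\rho$, and let $Y=\sum_i\rho_i+U$. For each $y\in Y$, choose a decomposition $(F_y,(v_f^y))$ that is safe at $y$. Define a matrix on $Y$ by
$$K(y,y'')=\Pr_e\Bigl[y+\sum_{f\in F_y}e_fv^y_f=y''\Bigr].$$
Let $K'$ be obtained by setting to zero the entries with $g(y)\ne g(y'')$. By safety, such a transition needs at least two errors, so $K-K'$ has entries $O(\eta^2)$. The matrix $\mathrm{Id}-K'$ has constant size and entries $O(\eta)$. For large $n$, Lemma 1 gives a positive bounded $\psi$ with $\psi K'=\mathbf 1$.

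Define $W'$ to be zero when $u$ is not spread, and otherwise put
$$W'(u,\rho,z,\beta)=w(u)\sum_{\substack{y\in Y\\g(y)=\beta}}\psi(y)\Pr_e\Bigl[\sum_i\rho_i+\sum_{f\in F_y}(H_{F_y}z+e)_f\,v^y_f=y\Bigr].$$
The decompositions and $\psi$ do not depend on $z$. Grouping terms by their forest shows that $W'$ has the form required by Lemma 6.

By (3), the probability in this formula is $K(y,y')$. Therefore
$$W'=w(u)\sum_{y:\,g(y)=\beta}\psi(y)K'(y,y')+O(\eta^2)=W+O(\eta^2).$$
Every name occurs in a spread tuple, so $y'$ is uniform on $Y$ when $z$ is uniform. Item 1 of Lemma 8 now gives $\overline{W'}=w\phi_0+O(\eta^2)$. Using (2) and Lemma 6, we conclude that
$$\mathcal S(w\phi_1)=\mathcal S(W)\approx\mathcal S(W')\approx\mathcal S(\overline{W'})\approx\mathcal S(w\phi_0).\qquad\square$$

# 6 Hardness of $d$-LRPDT and PPRGs

*Proof of Proposition 1.* Output the label of the given sample. For any fixed $S$, the sample and the challenge reach the same leaf with probability at least $2^{-d}$. If they reach different leaves, their labels are independent uniform bits. The success probability is therefore at least $1/2+2^{-d-1}$. □

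*Proof of Corollary 1.* Put $\ell=q+1$, so that $2^\ell\ge2d$. A uniform labeling fails to be $\ell$-mixed with probability at most
$$2^{d-\ell}\cdot2^{1-2^\ell}\le2^{-d-1}.$$
An $\ell$-mixed labeling has $\kappa(L)\ge d-q$. For each such labeling, apply the relevant theorem to the samples together with the labeled challenge. (In case 3, increase $\epsilon'$ slightly to include the challenge.)

On ideal samples, every learner has advantage at most $|p_L-1/2|$. Averaging over $L$ bounds the real advantage by $\mathrm{bias}_d+2^{-d-1}$ plus the distinguishing advantage. The last term is $o(2^{-d})$ in all three cases. This bound is uniform over $L$, because the theorems apply to every sequence of such labelings. □

For the generators, we use the following result in the form given in [HN22, Theorem 7].

**Theorem 5 ([AK19]).** *For all constants $\alpha,\epsilon_1,\epsilon_2>0$, a collection of $\mathsf{NC}^0$ generators with output length $n^{1+\epsilon_1}$ and distinguishing advantage at most $n^{-\alpha}$ can be converted into a collection of $\mathsf{NC}^0$ generators with output length $n^{1+\epsilon_2}$ and negligible advantage.*

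*Proof of Corollary 2.* We follow the constructions in [HN22], with $L$ fixed and 1-mixed. Ideal labels are then uniform.

For uniform examples, choose $d$ with $\delta\lceil d/q\rceil>2$. The seed consists of $n^2$ matrices $S_i$ and $n^2$ examples $x_j$. The output consists of all bits $T_{S_i,L}(x_j)$, as in [NR99]. This stretches $2^dn^3$ bits to $n^4$ bits and has degree at most $2d$. Theorem 1 and a hybrid argument over $i$ prove pseudorandomness.

For constant-weight examples, publish $n^{1+\epsilon'}$ examples $x_j$, use $S$ as the seed, and output all bits $T_{S,L}(x_j)$. Each output depends on at most $c|V|$ of the $n|V|$ seed bits. Theorem 3 bounds the advantage by $O(n^{-\alpha})$, and Theorem 5 makes it negligible.

In both cases, other seed lengths are handled by discarding surplus bits. □

# References

- **[ABCM25]** B. Applebaum, D. Bui, G. Couteau, and N. Melissaris. Structured-Seed Local Pseudorandom Generators and Their Applications. APPROX/RANDOM 2025.
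- **[ACPS09]** B. Applebaum, D. Cash, C. Peikert, and A. Sahai. Fast Cryptographic Primitives and Circular-Secure Encryption Based on Hard Learning Problems. CRYPTO 2009.
- **[AG11]** S. Arora and R. Ge. New Algorithms for Learning in Presence of Errors. ICALP 2011.
- **[AIK08]** B. Applebaum, Y. Ishai, and E. Kushilevitz. On Pseudorandom Generators with Linear Stretch in NC⁰. *Computational Complexity*, 2008.
- **[AIK09]** B. Applebaum, Y. Ishai, and E. Kushilevitz. Cryptography with Constant Input Locality. *Journal of Cryptology*, 2009.
- **[AK19]** B. Applebaum and E. Kachlon. Sampling Graphs without Forbidden Subgraphs and Unbalanced Expanders with Negligible Error. FOCS 2019.
- **[Ale03]** M. Alekhnovich. More on Average Case vs Approximation Complexity. FOCS 2003.
- **[Ban26]** K. Bangachev. A Short Note on Algorithms for the Noisy $k$-XOR Problem. arXiv:2610.27147.
- **[BLMZ19]** J. Bartusek, T. Lepoint, F. Ma, and M. Zhandry. New Techniques for Obfuscating Conjunctions. EUROCRYPT 2019.
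- **[BSV19]** A. Bogdanov, M. Sabin, and P. N. Vasudevan. XOR Codes and Sparse Learning Parity with Noise. SODA 2019.
- **[DJK25]** Y. Ding, A. Jain, and I. Komargodski. A New Approach for LPN-Based Pseudorandom Functions: Low-Depth and Key-Homomorphic. ePrint 2025/898.
- **[FGKP06]** V. Feldman, P. Gopalan, S. Khot, and A. K. Ponnuswami. New Results for Learning Noisy Parities and Halfspaces. FOCS 2006.
- **[GL89]** O. Goldreich and L. A. Levin. A Hard-Core Predicate for All One-Way Functions. STOC 1989.
- **[GMR24]** N. Golowich, A. Moitra, and D. Rohatgi. On Learning Parities with Dependent Noise. arXiv:2404.11325.
- **[HN22]** S. Hirahara and M. Nanashima. Learning versus Pseudorandom Generators in Constant Parallel Time. ECCC TR22-164.
- **[JS05]** J. Jackson and R. Servedio. Learning Random Log-Depth Decision Trees under Uniform Distribution. *SIAM Journal on Computing*, 2005.
- **[KM93]** E. Kushilevitz and Y. Mansour. Learning Decision Trees Using the Fourier Spectrum. *SIAM Journal on Computing*, 1993.
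- **[LMZ25]** X. Li, S. Mao, and Z. Zhou. Hardness and Algorithms for Batch LPN under Dependent Noise. ePrint 2025/2164.
- **[NR99]** M. Naor and O. Reingold. Synthesizers and Their Application to the Parallel Construction of Pseudo-Random Functions. *Journal of Computer and System Sciences*, 1999.
- **[RVV24]** S. Ragavan, N. Vafa, and V. Vaikuntanathan. Indistinguishability Obfuscation from Bilinear Maps and LPN Variants. ePrint 2024/856.
- **[SV86]** M. Santha and U. V. Vazirani. Generating Quasi-Random Sequences from Semi-Random Sources. *Journal of Computer and System Sciences*, 1986.
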